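# The Exact Cost of Unknown Slopes in Modal Linear Regression with Many Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For a fixed number $p$ of predictors and errors independent of them, Yao & Li (2014) showed that the modal intercept can be estimated as well as if the slopes were known. This article finds the local minimax risk when $p/n\to\gamma>0$. The predictors are standard normal, the errors have four moments and a non-degenerate mode, and the slopes lie in a ball or, if $\gamma<1$, are unrestricted. For all but countably many $\gamma$, the cost of the slopes is described by one number $\tau$, the minimizer of an explicit entropy functional of the error density. For location mixtures of $N(0,a)$, the minimax rate is polynomial with exponent $a/\{2(a+\tau)\}$. For densities with $s\ge3$ derivatives, the risk is asymptotic to an explicit constant times $(\tau/\log n)^{(s-1)/2}$. Parallel results hold for the whole error density. Neither symmetry nor log-concavity is assumed. The exponent can be a discontinuous function of $\gamma$. The lower bounds rest on a finite sample information inequality for general nuisance parameters. The matching estimator takes exponential time.

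*Key words:* deconvolution, error density, high-dimensional regression, minimax risk, modal regression

## 1. Introduction

The most likely value of a skewed response can be far from its average. Kernel estimation of a mode goes back to Parzen (1962), and linear models for a conditional mode were developed by Lee (1989), Kemp & Santos Silva (2012) and Yao & Li (2014). Yao & Li intended their method for data with many predictors, but their theory keeps the dimension fixed. When the errors are independent of the predictors, the modal and mean regression lines differ only in their intercepts. Theorem 2.4 of their paper shows that estimating the slopes then costs nothing in the estimation of the modal intercept. We determine this cost when the dimension is proportional to the sample size.

Consider independent observations
$$y_i=x_i^Tb+e_i,\qquad i=1,\dots,n,\tag{1}$$
where $x_i\sim N(0,I_p)$ and $e_i$ is independent of $x_i$ with unknown density $f$. The intercept is included in $e_i$. Thus $\mathrm{Mode}(Y\mid x)=\beta_0+x^Tb$, where $\beta_0=\theta(f)$ is the mode of $f$.

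Residuals can replace errors when the regression function is estimated accurately (Efromovich, 2005). With many predictors their distribution is distorted (Bickel & Freedman, 1983; Mammen, 1996). The closest earlier work is El Karoui & Purdom (2018), who proposed to deconvolve leave-one-out residuals when $p/n$ is not small. Optimal rates and constants are known for ordinary deconvolution (Carroll & Hall, 1988; Fan, 1991; Pensky & Vidakovic, 1999; Butucea & Tsybakov, 2008). They do not give lower bounds in (1), because the noise in the residuals is generated by observed predictors and depends on the slope estimator. To our knowledge, neither the optimal exponent nor the optimal constant for (1) has been identified.

Let $p/n\to\gamma>0$, and let $b$ lie in a ball or, if $\gamma<1$, be unrestricted. Let $f$ range over a small neighbourhood of a smooth density with four moments and a non-degenerate mode. Apart from countably many values of $\gamma$, we obtain the following results in terms of a number $\tau$ defined in Section 2.1.

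(i) For location mixtures of $N(0,a)$, the minimax exponent for both $\beta_0$ and $f$ is $a/\{2(a+\tau)\}$. Given $a$, $\gamma$ and the set of slopes, one estimator attains it near every such density.

(ii) Over classes with $s\ge3$ derivatives, the minimax risks for $\beta_0$ and $f$ are found with their exact constants.

(iii) Among error densities with a given variance, the normal has strictly the largest $\tau$. For every other density, the optimal exponent exceeds the one corresponding to the least squares noise level.

(iv) For unrestricted slopes and some sharply peaked densities, the exponent jumps at a critical value of $p/n$.

The number $\tau$ is the optimal squared error for the slopes, which was found in a Bayesian setting by Barbier *et al.* (2019). We use their theorem. Our contribution is to show that the same number limits what any procedure can learn about the error distribution. This requires an inequality that reduces the information in a whole sample to that in one observation, together with an exponential bound on the probability that two posterior draws are unusually close.

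Section 2 presents the estimator, the minimax results and the information bounds. Section 3 studies how the answer depends on the error distribution, and Section 4 discusses limitations. The conditions and all proofs are in the Appendix.

## 2. Estimating the modal intercept

### 2.1. The effective noise level

Let $\phi_t$ be the normal density with mean zero and *variance* $t$. Write $H(g)=-\int g\log g$, $I(g)=\int g'^2/g$ and $g^{\rm ft}(\omega)=\int e^{i\omega x}g(x)\,dx$. The slopes satisfy $\|b\|^2\le\rho$. If $\rho<\infty$, any $\gamma\in(0,\infty)$ is allowed, so $p$ may exceed $n$. If $\rho=\infty$, we require $\gamma<1$. Define
$$\Phi(t;f,\gamma,\rho)=H(f*\phi_t)-\frac\gamma2\log t+\frac{\gamma t}{2\rho},\qquad t>0.\tag{2}$$

Fix a density $f_0$ with a finite fourth moment, a bounded third derivative and a unique mode, at which $\kappa=-f_0''>0$. We assume that $\Phi(\cdot;f_0,\gamma,\rho)$ has a unique minimizer $\tau$, which holds for all but countably many $\gamma$ (lemma 1). These assumptions are listed as (A1)–(A3) in the Appendix. The minimizer satisfies
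$$\tau I(f_0*\phi_\tau)=\gamma(1-\tau/\rho).\tag{3}$$
For $\rho=\infty$, this equation appears in the study of optimal M-estimation by Bean *et al.* (2013). It can have several roots, and (2) selects among them.

Let $d(f,g)=\int(1+x^4)|f-g|$, and let $\mathcal U_\varepsilon$ be the set of densities with $d(f,f_0)\le\varepsilon$. We consider two subclasses:
$$\mathcal M_\varepsilon=\{f\in\mathcal U_\varepsilon: f=\phi_a*G\text{ for some distribution }G\},$$
$$\mathcal S_\varepsilon=\{f\in\mathcal U_\varepsilon:\|f^{(s)}-f_0^{(s)}\|_\infty\le L\}.$$
Here $a>0$, $L>0$ and the integer $s\ge3$ are fixed. The case $s=3$ corresponds to the smoothness used by Yao & Li. For small $\varepsilon$, every member of either class has a unique mode (lemma 2).

Fix $\alpha\in(0,1/2)$. The minimax risk over a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf\Big\{r:\ \inf_{\hat\beta_0}\ \sup_{f\in\mathcal F,\ \|b\|^2\le\rho}P\big(|\hat\beta_0-\theta(f)|>r\big)\le\alpha\Big\},$$
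where randomized estimators are allowed. Define $R_n^\infty(\mathcal F)$ in the same way for estimating $f$ under the loss $\|\hat f-f\|_\infty$.

### 2.2. The estimation procedure

Let $m=\lfloor n/\log n\rfloor$. Choose a cut-off $\Omega$ and a bounded function $\Lambda$ that vanishes outside $[-1,1]$ and satisfies $\Lambda(-\omega)=\overline{\Lambda(\omega)}$.

**Step 1.** Compute a slope estimate $\hat b$ from the first $n-m$ observations.

**Step 2.** On the last $m$ observations, compute $r_i=y_i-x_i^T\hat b$ and
$$\hat\psi(\omega)=\frac1m\sum_ie^{i\omega r_i},\qquad \hat t=\max\Big\{0,\ \frac1{m(m-1)}\sum_{i\ne j}r_ir_jx_i^Tx_j\Big\}.$$

**Step 3.** Let $\hat\beta_0$ maximize
$$\hat f(x)=\frac1{2\pi}\int e^{-i\omega x}\Lambda(\omega/\Omega)\,e^{\hat t\omega^2/2}\,\hat\psi(\omega)\,d\omega.\tag{4}$$

Three comments may help.

(i) Given $\hat b$, the residuals have density $f*\phi_t$ with $t=\|\hat b-b\|^2$. An ordinary kernel estimator would target the mode of this convolution, which in general differs from $\beta_0$. The statistic $\hat t$ is a moment estimator of the kind used by Dicker (2014).

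(ii) Any slope estimator can be used in Step 1. If its squared error is at most $t_0+o_p(1)$, uniformly over the class, the upper bounds below hold with $t_0$ in place of $\tau$.

(iii) If $\rho=\infty$, the predictors may have an unknown non-singular covariance matrix. The column space of the design matrix $X$ is still uniformly distributed, so $X$ can be replaced by a standard normal matrix drawn conditionally on that space. Our estimators of $f$ and $\beta_0$ do not change when a vector in this space is added to the response.

For Step 1, we need to reach the error $\tau$ without a prior on $b$ and without knowing $f$.

**Theorem 2.1.** *Assume (A1). There is a randomized estimator $\hat b$, based on the first $n-m$ observations and on the values of $\gamma$ and $\rho$, with the following property. For every $f_0$ satisfying (A2)–(A3) and every $\delta>0$, there is $\varepsilon>0$ such that*
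$$\sup_{f\in\mathcal U_\varepsilon,\ \|b\|^2\le\rho}P\big(\|\hat b-b\|^2>\tau+\delta\big)\to0.$$

The estimator searches an exponentially long list of candidates, so it is not a practical algorithm.

### 2.3. Asymptotic minimax risk

**Theorem 2.2.** *Assume (A1)–(A3) and $f_0=\phi_a*G_0$. For every $\delta>0$, every sufficiently small $\varepsilon>0$ and all large $n$,*
$$n^{-\frac a{2(a+\tau)}-\delta}\le R_n(\mathcal M_\varepsilon)\le n^{-\frac a{2(a+\tau)}+\delta}.$$
*The same bounds hold for $R_n^\infty(\mathcal M_\varepsilon)$. The upper bounds are attained by Steps 1–3 with $\hat b$ from theorem 2.1, $\Lambda=1_{[-1,1]}$ and $\Omega^2=(\log n)/(a+\hat t)$. This estimator does not depend on $f_0$, $\delta$ or $\varepsilon$.*

With known slopes, Steps 2 and 3 converge at rate $n^{-1/2}$, up to logarithms. Unknown slopes therefore cost a power of $n$, however small $\gamma>0$ is.

For finite smoothness, we need the Favard constants
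$$K_r=\frac4\pi\sum_{j\ge0}\frac{(-1)^{j(r+1)}}{(2j+1)^{r+1}}.$$

**Theorem 2.3.** *Assume (A1)–(A3), and let $f_0^{(s)}$ be bounded and uniformly continuous. For every $\delta>0$, every sufficiently small $\varepsilon>0$ and all large $n$,*
$$\Big|\Big(\frac{\log n}\tau\Big)^{(s-1)/2}R_n(\mathcal S_\varepsilon)-\frac{K_{s-1}L}\kappa\Big|\le\delta,\qquad
\Big|\Big(\frac{\log n}\tau\Big)^{s/2}R_n^\infty(\mathcal S_\varepsilon)-K_sL\Big|\le\delta.$$

For $s=3$, the rate $n^{-2/7}$ of Yao & Li is thus replaced by
$$\frac{\pi^2}8\,\frac L\kappa\,\frac\tau{\log n}.$$

### 2.4. Finite sample information bounds

The first bound does not involve regression. Let $b$ be any random nuisance parameter, and let $Z_1,Z_2,\dots$ be independent and identically distributed given $b$. Let $\xi_i=\xi(Z_i,b)$ be square integrable with $E(\xi_i\mid b)=0$. Put
$$J_k=E\Big\{E\Big(\sum_{i\le k}\xi_i\,\Big|\,Z_1,\dots,Z_k\Big)\Big\}^2,\qquad v_k=E\{E(\xi_1\mid Z_1,\dots,Z_k)\}^2.$$
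If $\xi$ is the score for a parameter of interest, $J_k$ is the Fisher information after $b$ has been integrated out. The quantity $v_k$ is the information when the parameter affects only one observation and the others serve only to learn $b$.

**Theorem 2.4.** *For all integers $N>n\ge1$,*
$$J_n\le\frac{N^2}{N-n}\,v_N.$$

The Cauchy–Schwarz inequality gives only $J_n\le n^2v_n$, which would lead to the wrong exponent. Theorem 2.4 removes the extra factor $n$ without any assumption on the posterior. Its proof includes a telescoping over sample sizes, a device also used in the correlation lemmas of Montanari (2008) and Raghavendra & Tan (2012).

In model (1), the one-observation information can be bounded by Fourier analysis.

**Theorem 2.5.** *In model (1), let $b$ have any prior on $\{\|b\|^2\le\rho'\}$, where $\rho'<\infty$. Let $f$ be a density with $f(x)\ge c_0(1+|x|)^{-6}$, where $c_0>0$. Let $w$ be a real function such that $|w|\le f/2$, $w^{\rm ft}=0$ on $(-\omega,\omega)$ for some $\omega>0$, and*
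$$|w(x)|\le A\,C_j(1+|x|)^{-j},\qquad j=1,2,\dots.\tag{5}$$
*Let $P_u$ be the marginal law of $n$ observations with error density $f+uw$. For $N>n$ and $0<\zeta<1$, the total variation distance satisfies*
$$\mathrm{TV}(P_{-1},P_1)^2\le C\,\frac{N^2A^2}{N-n}\,\sup_{|u|\le1}\Big\{E_u\exp\big(-\omega^2\|b-b'\|^2/2\big)\Big\}^{1-\zeta}.$$
*Here $b'$ is a posterior draw given $N-1$ observations with error density $f+uw$. The constant $C$ depends only on $\zeta$, $c_0$, $\rho'$ and $(C_j)$.*

## 3. Dependence on the error distribution

**Theorem 3.1.** *(i) Assume (A1)–(A3), and let $f_0$ have variance $\sigma^2$. Let $\tau_0$ be the positive root of $t/(\sigma^2+t)=\gamma(1-t/\rho)$. Then $\tau\le\tau_0$, with equality if and only if $f_0$ is normal.*

*(ii) Let $\rho=\infty$, fix $\mu\in\mathbb R$, and let $f_0$ be the density of $\frac12N(0,a)+\frac12N(\mu,1+a)$. If $a$ is small enough, (A2) holds and the exponent $a/\{2(a+\tau)\}$ has different left and right limits at some $\gamma_c\in(0,1)$. The limits are taken over values of $\gamma$ satisfying (A3).*

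In the setting of (ii), an arbitrarily small proportional increase in the sample size can reduce the minimax error by a power of $n$.

**Example 1.** Let $\rho=\infty$. Then $\tau_0=\sigma^2\gamma/(1-\gamma)$, the limiting squared error of the least squares slopes. For $f_0=\phi_a$, the exponent in theorem 2.2 is $(1-\gamma)/2$.

**Example 2.** The simulation study of Yao & Li is built on the skewed mixture $\frac12N(-1,2.5^2)+\frac12N(1,0.5^2)$. Take this as $f_0$ in (1), with $a=1/4$ and $\rho=\infty$. Since $\sigma^2=17/4$, the least squares noise level corresponds to the exponent $(1-\gamma)/\{2(1+16\gamma)\}$. The minimax exponent is strictly larger for every $\gamma$ satisfying (A3).

## 4. Summary and discussions

With proportionally many Gaussian predictors and independent errors, the local minimax exponent and constant for the modal intercept are those of deconvolution with normal noise of variance $\tau$. The same is true for the error density. For normal mixtures, a constant factor gained in estimating the slopes becomes a power of $n$ gained in estimating the mode.

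Several questions remain. We have not treated heteroscedastic errors, non-Gaussian predictors or the exceptional values of $\gamma$. We also do not know for which error densities the optimal exponent can be reached in polynomial time. Theorems 2.4 and 2.5 place no structural restriction on the prior, so they may be useful for sparse models as well.

## Appendix

We use three conditions.

(A1) Model (1) holds and $p/n\to\gamma$. Either $0<\rho<\infty$ and $0<\gamma<\infty$, or $\rho=\infty$ and $0<\gamma<1$.

(A2) The density $f_0$ has a finite fourth moment, a bounded third derivative and a unique global maximizer $\theta_0$, and $\kappa=-f_0''(\theta_0)>0$.

(A3) The function $\Phi(\cdot;f_0,\gamma,\rho)$ has a unique minimizer $\tau$.

We also use the following published results.

**(R1)** Let $f=\phi_\eta*G$ have a finite fourth moment, where $\eta>0$. Let $0<\rho<\infty$ and $b\sim N(0,\rho I_p/p)$ in (1). For every $\gamma>0$ outside a countable set, $\Phi(\cdot;f,\gamma,\rho)$ has a unique minimizer $t$, and a posterior draw $b'$ satisfies $|b^Tb'|\to\rho-t$ in probability when $p/n\to\gamma$.

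This is the case of a normal prior and additive noise in Barbier *et al.* (2019, theorems 1 and 2 of the supporting information). Writing their overlap as $\rho-t$, their variational formula becomes
$$\inf_{0<t\le\rho}\sup_{r\ge0}\Big[\tfrac12\log(1+r\rho)-\tfrac12rt+\gamma^{-1}\{H(f*\phi_t)-H(f)\}\Big].$$
The inner supremum equals $\Phi(t)/\gamma$ plus a constant.

**(R2)** For each integer $r\ge1$, there is a real $k\in L^1$ with $\int k=1$ and $k^{\rm ft}=0$ outside $[-1,1]$ such that
$$\|g-k*g\|_\infty\le K_r\|g^{(r)}\|_\infty$$
for every bounded $g$ with bounded $r$th derivative. Moreover, $K_r$ is the maximum of the $r$-fold periodic, mean zero antiderivative of $\mathrm{sign}(\sin x)$. This is the Akhiezer–Krein–Favard theorem (Akhiezer, 1956, chapter V).

**(R3)** If $Z$ has $n$ independent coordinates and $P(Z\in E)=q>0$, its Hamming distance from $E$ exceeds $\{(n/2)\log(1/q)\}^{1/2}+r$ with probability at most $e^{-2r^2/n}$ (McDiarmid, 1989).

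**(R4)** An $n\times p$ standard normal matrix has operator norm above $\sqrt n+\sqrt p+r$ with probability at most $e^{-r^2/2}$. If $p<n$, its smallest singular value is below $\sqrt n-\sqrt p-r$ with at most the same probability (Davidson & Szarek, 2001).

In Bayesian models, we repeatedly use the fact that the true slope and any posterior draws are independent and identically distributed given the data. Positive constants $c$ and $C$ may change between lines and do not depend on $n$.

Let $q_\eta$ be the density proportional to $(1+x^2/\eta^2)^{-3}$, and put
$$f_*=f_0*\phi_\eta*q_\eta.$$
For fixed $\eta$, we have $f_*(x)\ge c(1+|x|)^{-6}$. Also, $\log f_*$ is Lipschitz, because the inequality $|q_\eta'|\le Cq_\eta$ is preserved by convolution. Since $q_1$ has a finite fourth moment, $d(f_*,f_0)\to0$ as $\eta\to0$.

**Lemma 1.** *Assume (A1)–(A2).*

*(i) Minimizers of (2) for $f_0$ exist, satisfy (3) and are non-decreasing in $\gamma$. Condition (A3) fails for at most countably many $\gamma$.*

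*(ii) Under (A3), for every $\delta>0$ there is $\eta_0>0$ with the following property. If $f$ is $f_0*\phi_\eta$ or $f_*$, and $\eta$, $|\gamma'-\gamma|$ and $|1/\rho'-1/\rho|$ are at most $\eta_0$, every minimizer $t$ of $\Phi(\cdot;f,\gamma',\rho')$ satisfies $|t-\tau|<\delta$.*

*Proof.* All the densities involved are bounded by $\|f_0\|_\infty$, so
$$H(f*\phi_t)\ge\max\{-\log\|f_0\|_\infty,\ \tfrac12\log(2\pi et)\}.$$
Hence $\Phi\to\infty$ as $t\to0$ or $t\to\infty$, uniformly for parameters near $(\gamma,1/\rho)$. De Bruijn's identity gives $2\Phi'(t)=I(f*\phi_t)-\gamma/t+\gamma/\rho$. Thus minimizers exist, satisfy (3) and lie in $(0,\rho)$.

The function $h(t)=t/\rho-\log t$ is strictly decreasing on $(0,\rho)$. If $t$ and $t'$ are minimizers at $\gamma<\gamma'$, adding their two minimizing inequalities gives $h(t')\le h(t)$. So $t'\ge t$. The intervals spanned by the sets of minimizers therefore have disjoint interiors, which proves (i).

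For fixed $t$, the densities $g=f*\phi_t$ converge pointwise to $f_0*\phi_t$ as $\eta\to0$. They are uniformly bounded and have bounded second moments. The Cauchy–Schwarz inequality gives
$$\int_{|x|>R}|g\log g|\le C\int_{|x|>R}g^{1/2}\le CR^{-1/2}.$$
Hence their entropies converge. The convergence is locally uniform in $t$, because the entropies are monotone in $t$ and the limit is continuous. Together with the growth of $\Phi$ at both ends and (A3), this proves (ii). □

**Lemma 2.** *Assume (A2) and let $0<\delta<\kappa$. There are an interval $V$ and $\varepsilon_1>0$ such that every $g\in C^2$ with $\|g-f_0\|_\infty+\|g''-f_0''\|_\infty\le\varepsilon_1$ has a unique maximizer $\theta(g)\in V$. For each $x\in V$,*
$$\theta(g)-x=g'(x)/\kappa'\quad\text{for some }\kappa'\in[\kappa-\delta,\kappa+\delta].\tag{6}$$
*For small $\varepsilon$, all members of $\mathcal M_\varepsilon$ and $\mathcal S_\varepsilon$ satisfy the hypothesis with $\varepsilon_1/2$.*

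*Proof.* Choose an open interval $V$ around $\theta_0$ on which $|f_0''+\kappa|\le\delta/2$. Since $f_0$ vanishes at infinity, its supremum outside $V$ is less than $f_0(\theta_0)$. For small $\varepsilon_1$, $g$ is therefore maximized in $V$, where it is strictly concave. The mean value theorem gives (6).

For the last assertion, apply the interpolation inequality
$$\|h^{(\nu)}\|_\infty\le C\|h\|_1^{(s-\nu)/(s+1)}\|h^{(s)}\|_\infty^{(\nu+1)/(s+1)},\qquad0\le\nu<s,\tag{7}$$
to $h=f-f_0$. For $\mathcal M_\varepsilon$, take $s=3$ and use $\|f'''\|_\infty\le\|\phi_a'''\|_\infty$. □

The next lemma uses the median of means (Nemirovsky & Yudin, 1983).

**Lemma 3.** *Let $c_1,\dots,c_M$ be fixed vectors, and put $t_0=\min_j\|c_j-b\|^2$. Split $n_v$ observations from (1) into blocks of size $B$. Let $\hat c$ be the candidate with the smallest median of the block means of squared residuals. If $B\ge C$, then*
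$$\|\hat c-b\|^2\le t_0+CB^{-1/2}(1+t_0)$$
*with probability at least $1-M\exp(-\lfloor n_v/B\rfloor/8)$. Here $C$ depends only on an upper bound for $Ee_i^4$ and a positive lower bound for $Ee_i^2$.*

*Proof.* A squared residual for $c_j$ has mean $\mu_j=Ee_i^2+\|c_j-b\|^2$ and variance at most $C\mu_j^2$. By Chebyshev's inequality, a block mean lies within $CB^{-1/2}\mu_j$ of $\mu_j$ with probability at least $3/4$. Hoeffding's inequality and a union bound put all $M$ medians in these ranges with the stated probability. Comparing the selected candidate with the best one proves the claim. □

Result (R1) gives no rate of convergence, whereas theorem 2.5 needs one. The following lemma supplies it. Its proof combines the counting argument of Kővári *et al.* (1954) with the blowing-up method of Ahlswede *et al.* (1976).

**Lemma 4.** *Assume (A1)–(A3), and let $0<\delta<\tau$. For every sufficiently small $\eta$, there are a finite $\rho'\le\rho$ and constants $\lambda,c>0$ with the following property. Let $b$ be uniform on $\{\|b\|^2=\rho'\}$, and let the error density $f_n$ satisfy $\|f_n/f_*-1\|_\infty\to0$. A posterior draw $b'$ given $n_1=\lfloor(1+\lambda)n\rfloor$ observations satisfies, for large $n$,*
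$$P\{\|b-b'\|^2\le2(\tau-\delta)\}\le e^{-cn}.$$

*Proof.* Replacing $f_n$ by $f_*$ changes the joint density of $b$, the data and $b'$ by a factor of at most $e^{o(n)}$. We may therefore take $f_n=f_*$.

By lemma 1, choose a finite $\rho'\le\rho$ and $\gamma'<\gamma$ such that (R1) applies to $(f_*,\gamma',\rho')$ with minimizer $t>\tau-\delta$. Define $\lambda$ by $\gamma'=\gamma/(1+2\lambda)$, and let $n_2=\lfloor(1+2\lambda)n\rfloor$. Fix an integer $\ell$ with
$$t_1:=(\tau-\delta)\ell^2/(\ell-1)^2<t.$$
If the lemma fails, the probability in its statement, say $\pi_n$, is $e^{-o(n)}$ along a subsequence. We work along that subsequence and construct an estimator that contradicts (R1).

*Step 1: success with probability $e^{-o(n)}$.* Draw two groups of $\ell$ vectors from the posterior. Apply Jensen's inequality twice given the data and once over the data. It shows that, with probability at least $\pi_n^{\ell^2}$, all $\ell^2$ squared distances between the groups are at most $2(\tau-\delta)$.

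The average of these squared distances is at least the sum of the two within-group variances. On this event, some vector is therefore within squared distance $\tau-\delta$ of its group mean. It is then within squared distance $t_1$ of the mean of the other $\ell-1$ members of its group.

Let $S(b,X,y)$ be the probability that the mean of $\ell-1$ draws from the posterior given $(X,y)$ is within squared distance $t_1$ of $b$. Exchangeability gives
$$ES(b,X,Xb+e)\ge2s_n,\qquad s_n:=\pi_n^{\ell^2}/(4\ell)=e^{-o(n)}.$$
By rotational invariance, this inequality holds conditionally on each $b$ on the sphere. By (R4), for large $C$ the set
$$E_b=\{(x_i,e_i)_{i\le n_1}:S(b,X,Xb+e)\ge s_n,\ \|X\|\le C\sqrt n\}$$
has probability at least $s_n-e^{-n}=e^{-o(n)}$.

*Step 2: success for typical data.* Now let the true slope be $\tilde b\sim N(0,\rho'I_p/p)$, and put $b=\sqrt{\rho'}\,\tilde b/\|\tilde b\|$. We continue to compute posteriors under the spherical prior. With probability tending to one, $\|\tilde b-b\|\le n^{-1/4}$ and $\|X\|\le C\sqrt n$. By (R3), with probability tending to one, $(X,e)$ also differs from some $(X',e')\in E_b$ in at most $d_n$ rows, for a deterministic $d_n=o(n)$.

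Up to terms not involving $z$, the log likelihoods of $z$ for the two datasets are
$$\mathcal L(z)=\sum_i\log\frac{f_*\{e_i+x_i^T(\tilde b-z)\}}{f_*(e_i)},\qquad
\mathcal L'(z)=\sum_i\log\frac{f_*\{e_i'+x_i'^T(b-z)\}}{f_*(e_i')}.$$
Use the Lipschitz property of $\log f_*$, separately on the common rows and the others. Uniformly for $z$ on the sphere,
$$|\mathcal L(z)-\mathcal L'(z)|\le C\sqrt n\,\|X\|\,\|\tilde b-b\|+C\sqrt{d_n}\,(\|X\|+\|X'\|)=o(n).$$
The two posteriors thus agree within a factor $e^{o(n)}$. Hence, for a deterministic $h_n=o(n)$, we have $S(b,X,X\tilde b+e)\ge e^{-h_n}$ with probability tending to one.

Generate $\lceil ne^{h_n}\rceil$ independent means of $\ell-1$ posterior draws. With probability tending to one, one of them is within squared distance $t_1+o(1)$ of $\tilde b$. Apply lemma 3 to the remaining $n_2-n_1$ observations, with $B\to\infty$ slowly enough. For any fixed $t_2\in(t_1,t)$, the selected vector satisfies $P(\|\hat c-\tilde b\|^2\le t_2)\to1$.

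*Step 3: contradiction.* Take $j$ draws from the posterior under the normal prior, given all $n_2$ observations. With probability tending to one, all lie within squared distance $t_2$ of $\hat c$. The sum of their squared distances over ordered pairs is then at most $2j^2t_2$. By (R1), this sum is at least $2j(j-1)t-o_p(1)$. These bounds are incompatible for large fixed $j$. □

**Proof of theorem 2.1.** We first construct an estimator for a given $f_0$ and $\delta$, with squared error at most $\tau+5\delta$.

*Choice of constants.* Take $\eta=\eta_0$ from lemma 1. Choose $\lambda\in(0,1/3)$ so that $\gamma/(1-3\lambda)$ is below $\gamma+\eta_0$, and also below 1 if $\rho=\infty$. Choose $B$ so that the extra error in lemma 3 is at most $\delta$ when $t_0\le\tau+4\delta$. Set $\zeta=\lambda/(20B)$.

Put $\rho'=\rho$ if $\rho<\infty$. Otherwise, take a finite $\rho'\ge1/\eta_0$ that is large enough for (8) below. Choose $\gamma'$ strictly between $\gamma/(1-2\lambda)$ and $\gamma/(1-3\lambda)$ so that (R1) applies to $(f_0*\phi_\eta,\gamma',\rho')$. Its minimizer satisfies $t<\tau+\delta$. Below, $(X,y)$ consists of the first $\lfloor p/\gamma'\rfloor$ observations.

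*A basic procedure.* Fix an integer $\ell\ge\rho'/\delta$. Let $T(X,y)$ be the average of $\ell$ posterior draws $b^1,\dots,b^\ell$, each multiplied by an independent random sign. The posterior uses the prior $N(0,\rho'I_p/p)$ and the error density $f_0*\phi_\eta$.

Suppose the data follow this Bayesian model with slope $b$. With probability $2^{-\ell}$, the signs are those of $b^Tb^j$. For these signs, (R1) gives
$$\|T-b\|^2\le\rho'-2(\rho'-t)+(\rho'-t)+\rho'/\ell+o_p(1)\le\tau+2\delta+o_p(1).$$

*Transfer to the actual data.* For $f\in\mathcal U_\varepsilon$, a maximal coupling gives errors $e_i^0\sim f_0$ with $E(e_i-e_i^0)^2\le\varepsilon$. The fourth moments are bounded, so $\|e-e^0\|^2\le2\varepsilon n$ with probability tending to one, uniformly in $f$. A *trial* draws independent normal vectors $c$ and $z$ and returns $c+T(X,z-Xc)$. We compare a feasible trial with an ideal one.

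If $\rho=\infty$, let $b_{\rm LS}$ be the least squares estimate and put $b^0=b$. The two trials are
$$\text{feasible: }c\sim N(b_{\rm LS},\rho'I_p/p),\quad z\sim N(y,\eta I);$$
$$\text{ideal: }c\sim N(b,\rho'I_p/p),\quad z\sim N(Xb^0+e^0,\eta I).$$
By (R4), $\|b_{\rm LS}-b\|\le C$ with probability tending to one. This constant does not depend on $\rho'$ or on the choice of $\gamma'$ in its interval.

If $\rho<\infty$, trials are run for each $r$ in a finite grid in $[0,\sqrt\rho]$ of mesh at most $\sqrt\varepsilon$. Consider the grid point nearest to $\|b\|$. Let $b^0$ have the direction of $b$, arbitrary if $b=0$, and an independent squared length distributed as $r^2\chi_p^2/p$. Then $\|b^0-b\|^2\le2\varepsilon$ with probability tending to one. Both trials use $c\sim N\{0,(\rho-r^2)I_p/p\}$, and $z$ is drawn as above.

In either ideal trial, $z-Xc$ has slope $b^0-c$ and error density $f_0*\phi_\eta$. The slope is independent of the design and errors, and its length is distributed as under the normal prior. By rotational invariance, the preceding bound on $T$ applies. Call a trial successful if its output is within squared distance $\tau+3\delta$ of $b^0$. With probability tending to one, the ideal success probability given $(X,e,e^0,b^0)$ is at least $2^{-\ell-1}$.

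The feasible and ideal laws of $(c,z)$ are normal with the same covariance. Their squared Mahalanobis distance $D$ satisfies, with probability tending to one,
$$D\le Cn\{\varepsilon/\eta+1_{\{\rho=\infty\}}/\rho'\}\le\zeta n,\tag{8}$$
provided that $\varepsilon$ is small and, if $\rho=\infty$, that $\rho'$ is large. The likelihood ratio has second moment $e^D$. By the Cauchy–Schwarz inequality, a feasible trial therefore succeeds with conditional probability at least $4^{-\ell-1}e^{-\zeta n}$.

Run $\lceil e^{2\zeta n}\rceil$ feasible trials, for each grid point if $\rho<\infty$. For small $\varepsilon$, the list contains a vector within squared distance $\tau+4\delta$ of $b$ with probability tending to one. Apply lemma 3 to the next $\lfloor\lambda n\rfloor$ observations. Since $2\zeta<\lambda/(8B)$, the squared error is at most $\tau+5\delta$ with probability tending to one, uniformly in $b$ and $f\in\mathcal U_\varepsilon$. Only the first $(1-\lambda)n$ observations have been used.

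*Removing the dependence on $f_0$ and $\delta$.* For each rational $t_0$, consider the open $d$-balls on which one of these estimators has squared error at most $t_0$ with probability tending to one uniformly. The space of densities with four moments is separable under $d$, so countably many of these balls have the same union. That union contains every $f_0$ satisfying (A2)–(A3) with $\tau<t_0$.

Enumerate the corresponding estimators over all rational $t_0$. At sample size $n$, keep those with index at most $\log n$ that use only the first $n-2m$ observations. Every estimator in the enumeration is eventually kept. Select among them by lemma 3, using the next $m$ observations and $B=\lceil\log n\rceil$. This proves the theorem. □

**Proof of the upper bounds in theorems 2.2 and 2.3.** Condition on $\hat b$, and put $\Delta=b-\hat b$ and $t=\|\Delta\|^2$. By theorem 2.1, we may assume $t\le\tau+\delta$. All bounds below are uniform in $f$ and $b$.

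We have $E(r_ix_i)=\Delta$ and
$$E(r_i^2x_ix_i^T)=(Ee_i^2+t)I_p+2\Delta\Delta^T.$$
The U-statistic in Step 2 therefore has mean $t$ and variance $O(1/m+p/m^2)$. Hence $\hat t-t=O_p(n^{-1/2}\log n)$. Also,
$$E|\hat\psi(\omega)-f^{\rm ft}(\omega)e^{-t\omega^2/2}|\le m^{-1/2}.$$
Let $f_\Omega$ have Fourier transform $\Lambda(\omega/\Omega)f^{\rm ft}(\omega)$. Suppose that $\Omega\le C\sqrt{\log n}$, where $\Omega$ may depend on the data. Inserting these bounds in (4) and integrating over $|\omega|\le C\sqrt{\log n}$ gives
$$\|\hat f^{(\nu)}-f_\Omega^{(\nu)}\|_\infty=O_p\{n^{-1/2}e^{\hat t\Omega^2/2}(\log n)^4\},\qquad\nu=0,1,2.\tag{9}$$

For theorem 2.2, use $|f^{\rm ft}(\omega)|\le e^{-a\omega^2/2}$ to obtain
$$\|f_\Omega^{(\nu)}-f^{(\nu)}\|_\infty\le C\Omega^2e^{-a\Omega^2/2}.$$
With $\Omega^2=(\log n)/(a+\hat t)$, this term and (9) are both at most $n^{-a/\{2(a+\tau+2\delta)\}}$ with probability tending to one. Applying (6) with $g=\hat f$ and $x=\theta(f)$ gives the same order for $\hat\beta_0$.

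For theorem 2.3, take $\Omega^2=(\log n)/(\tau+2\delta)$, so that (9) is $O_p(n^{-c})$. Let $\nu=0$ for the density and $\nu=1$ for the mode. Take $k$ from (R2) with $r=s-\nu$, and put $\Lambda=k^{\rm ft}$ and $k_\Omega(x)=\Omega k(\Omega x)$. Use the estimator
$$\tilde f=\hat f+f_0-k_\Omega*f_0.$$
Apart from (9), its error is $k_\Omega*h-h$ with $h=f-f_0$. By (R2),
$$\|\tilde f^{(\nu)}-f^{(\nu)}\|_\infty\le K_{s-\nu}L\Omega^{\nu-s}+O_p(n^{-c}).$$
By (7), $h$ and $h''$ are uniformly bounded and uniformly Lipschitz. Thus $\tilde f$ and $\tilde f''$ are uniformly consistent. For $\nu=1$, (6) now gives
$$|\theta(\tilde f)-\theta(f)|\le\frac{K_{s-1}L\Omega^{1-s}}{\kappa-\delta}+O_p(n^{-c}).$$
Since $\delta$ is arbitrary, the upper bounds follow. □

**Proof of the lower bounds in theorems 2.2 and 2.3.** We use theorem 2.5, whose proof below depends only on theorem 2.4. Fix $\varepsilon$ and a small $\delta>0$. Take $\eta$ so small that lemma 4 applies, $d(f_*,f_0)\le\varepsilon/2$, and $f_*$ satisfies the hypothesis of lemma 2 with $\varepsilon_1/2$. Put $\theta_*=\theta(f_*)$.

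Suppose that $w=w_n$ satisfies (5) with fixed $(C_j)$ and $A\to0$, and that $w^{\rm ft}=0$ on $(-\omega,\omega)$. Then $\int w=0$ and $\|w/f_*\|_\infty\to0$, so $f_*\pm w\in\mathcal U_\varepsilon$ for large $n$. Apply theorem 2.5 with the prior of lemma 4, $N=n_1+1$ and $\zeta$ small. Since $N^2/(N-n)=O(n)$,
$$\mathrm{TV}(P_{-1},P_1)^2\le CnA^2\{e^{-(\tau-\delta)\omega^2}+e^{-cn}\}^{1-\zeta}\le CnA^2e^{-(\tau-2\delta)\omega^2}+o(1).\tag{10}$$
If this tends to zero, every test between $P_{-1}$ and $P_1$ has maximal error probability at least $1/2-o(1)>\alpha$. The minimax risk is then at least half the distance between the two targets.

In the constructions below, $\|w''\|_\infty\to0$. By (6), the modes of $f_*\pm w$ lie on opposite sides of $\theta_*$, each at distance at least $|w'(\theta_*)|/(\kappa+\delta)$. If both densities belong to the class and (10) tends to zero, we therefore have
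$$R_n\ge|w'(\theta_*)|/(\kappa+\delta),\qquad R_n^\infty\ge\|w\|_\infty.\tag{11}$$

Let $g$ be an infinitely differentiable even probability density supported in $[-1,1]$, and let $\chi=g^{\rm ft}$. This is a real Schwartz function with $|\chi|\le\chi(0)=1$.

*Normal mixtures.* Write $f_*=\phi_a*g_*$, where $g_*=G_0*\phi_\eta*q_\eta\ge c(1+|x|)^{-6}$. Define
$$h(x)=c_1\chi(x-\theta_*)\sin\{(\omega+1)(x-\theta_*)\},\qquad w=\phi_a*h.$$
For a small fixed $c_1>0$, both $g_*\pm h$ are densities, so $f_*\pm w$ are location mixtures of $\phi_a$. Moreover,
$$w(\theta_*+x)=c_1\int\sin(\xi x)\,e^{-a\xi^2/2}g(\xi-\omega-1)\,d\xi.$$
Thus $w^{\rm ft}=0$ on $(-\omega,\omega)$, and integration by parts gives (5) with $A=e^{-a(\omega-1)^2/2}$. Differentiating at $x=0$ and evaluating at $x=\pi/\{2(\omega+1)\}$ shows that, for $\omega\ge1$,
$$\min\{w'(\theta_*),\|w\|_\infty\}\ge ce^{-a(\omega+2)^2/2}.$$
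Take $\omega^2=(\log n)/(a+\tau-3\delta)$. Then (10) tends to zero, and (11) bounds both risks below by $n^{-a/\{2(a+\tau-3\delta)\}-o(1)}$. This proves theorem 2.2.

*Finite smoothness.* Again let $\nu=0$ for the density and $\nu=1$ for the mode. Fejér means of $\mathrm{sign}(\sin x)$ are bounded by one. Integrate a mean of high order $s$ times and translate it. By (R2), this gives a trigonometric polynomial $Q$ with non-zero integer frequencies such that
$$\|Q^{(s)}\|_\infty\le1,\qquad Q^{(\nu)}(0)>K_{s-\nu}-\delta.$$
Let $W(x)=Q\{(1+\zeta')x\}\chi(\zeta'x)$ with $\zeta'>0$. This is a Schwartz function whose Fourier transform vanishes on $(-1,1)$. For small $\zeta'$, after division by a constant $1+O(\zeta')$, it satisfies the same two inequalities as $Q$.

Decrease $\eta$, if needed, so that $\|f_*^{(s)}-f_0^{(s)}\|_\infty\le\delta L$. Put
$$w(x)=(1-\delta)L\omega^{-s}W\{\omega(x-\theta_*)\},\qquad\omega^2=\frac{\log n}{\tau-3\delta}.$$
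Then (5) holds with $A=\omega^{-s}$, both $f_*\pm w$ belong to $\mathcal S_\varepsilon$ for large $n$, and (10) tends to zero. Finally,
$$w^{(\nu)}(\theta_*)\ge(1-\delta)(K_{s-\nu}-\delta)L\omega^{\nu-s}.$$
Insert this in (11) and let $\delta\to0$ to complete the proof of theorem 2.3. □

**Proof of theorem 2.4.** Write $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Since $E(\xi_{k+1}\mid\mathcal F_k)=0$, the sequence $E(\sum_{i\le k}\xi_i\mid\mathcal F_k)$ is a martingale. So is $E(\xi_1\mid\mathcal F_k)$. Thus $J_k$ and $v_k$ are non-decreasing.

Fix $k\ge2$, and put $M_i=E(\xi_i\mid\mathcal F_k)$ and
$$M_1'=E(\xi_1\mid Z_1,Z_3,\dots,Z_k),\qquad M_2'=E(\xi_2\mid Z_2,Z_3,\dots,Z_k).$$
The variable $M_1'$ does not involve $Z_2$, so $E(M_1'M_2)=E(M_1'\xi_2)=0$. Likewise, $E(M_1M_2')=0$. Given $(b,Z_3,\dots,Z_k)$, the variables $M_1'$ and $M_2'$ are independent and identically distributed, so $E(M_1'M_2')\ge0$. Therefore
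$$E(M_1M_2)\le E\{(M_1-M_1')(M_2-M_2')\}\le E(M_1-M_1')^2=v_k-v_{k-1}.$$
By exchangeability, for $n<k\le N$,
$$J_n\le J_k\le kv_k+k(k-1)(v_k-v_{k-1}).$$
Divide by $k(k-1)$ and sum over $k$ to obtain
$$\Big(\frac1n-\frac1N\Big)J_n\le\frac{N-n}n\,v_N+v_N=\frac Nn\,v_N.$$
Rearranging gives the result. □

**Proof of theorem 2.5.** Put $f_u=f+uw$ and $\xi_i=w(e_i)/f_u(e_i)$. Since $\int w=0$, we have $E_u(\xi_i\mid b)=0$. For any event $D$ determined by the $n$ observations,
$$\Big|\frac d{du}P_u(D)\Big|=\Big|\mathrm{Cov}_u\Big(1_D,\sum_{i\le n}\xi_i\Big)\Big|\le\tfrac12J_n^{1/2}.$$
Hence $\mathrm{TV}(P_{-1},P_1)^2\le\sup_uJ_n$. By theorem 2.4, it remains to bound $v_N$.

Let $\langle\cdot\rangle$ denote the posterior average over $b$ given $N-1$ observations, and let $x$ be the remaining predictor. Put $U(y)=\langle w(y-x^Tb)\rangle$. By Bayes' formula,
$$v_N=E\int\frac{U(y)^2}{\langle f_u(y-x^Tb)\rangle}\,dy.$$
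By Jensen's inequality, the denominator is at least $(c_0/2)\Gamma(y)^{-6}$, where $\Gamma(y)=1+|y|+\langle|x^Tb|\rangle$. Hölder's inequality then gives
$$v_N\le C\Big(E\int U^2\Big)^{1-\zeta}\Big(E\int U^2\Gamma^{6/\zeta}\Big)^\zeta.$$

The second expectation is at most $CA^2$. To see this, use $U(y)^2\le\langle w(y-x^Tb)^2\rangle$ and (5), and note that $x^Tb$ is normal with variance at most $\rho'$ for each $b$.

For the first expectation, use Plancherel's identity and integrate over $x$, which is independent of the posterior:
$$E\int U^2=\frac1{2\pi}\int|w^{\rm ft}(\xi)|^2\,E\big|\langle e^{i\xi x^Tb}\rangle\big|^2\,d\xi
=\frac1{2\pi}\int|w^{\rm ft}(\xi)|^2\,E_ue^{-\xi^2\|b-b'\|^2/2}\,d\xi.$$
Only $|\xi|\ge\omega$ contributes, so this is at most $CA^2E_ue^{-\omega^2\|b-b'\|^2/2}$. Combining the two bounds proves the theorem. □

**Proof of theorem 3.1.** (i) The Cramér–Rao inequality gives $I(f_0*\phi_\tau)\ge1/(\sigma^2+\tau)$. Equality holds exactly when $f_0*\phi_\tau$, and hence $f_0$, is normal. By (3), $\tau/(\sigma^2+\tau)\le\gamma(1-\tau/\rho)$. The left side is strictly increasing in $\tau$ and the right side is non-increasing, which proves (i).

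(ii) For small $a$, the density $f_0$ has a negative second derivative on $|x|\le\sqrt a/2$ and is smaller than $f_0(0)$ outside this interval. Thus (A2) holds.

Let $g_0=\phi_t/2$ and $g_1=\phi_{1+t}(\cdot-\mu)/2$, and put $F_0(t)=tI(g_0+g_1)$. Direct calculation gives
$$F_0(t)=\frac12+\frac t{2(1+t)}-D(t),\qquad D(t)=t\int\frac{g_0g_1}{g_0+g_1}\Big(\frac{g_0'}{g_0}-\frac{g_1'}{g_1}\Big)^2.$$
The ratio $g_0g_1/(g_0+g_1)$ lies between $\frac12\min(g_0,g_1)$ and $\min(g_0,g_1)$. After the substitution $x=\sqrt t\,z$, the quantity $D(t)$ is therefore within constant factors of
$$\int\min\{\phi_1(z),\ \sqrt t\,\phi_{1+t}(\sqrt t\,z-\mu)\}\Big(\frac{z+\mu\sqrt t}{1+t}\Big)^2dz.$$
As $t\to0$, this tends to zero by dominated convergence and is at least $c\sqrt t$. Hence $F_0(t)\to1/2$, while $F_0(t)<1/2$ for small $t$. There are thus $0<t_1<t_2$ with $F_0(t_1)>F_0(t_2)$. By continuity, the same inequality holds for small $a$ for
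$$F_a(t):=tI(f_0*\phi_t)=\frac t{a+t}F_0(a+t).$$

Choose a minimizer $\tau(\gamma)$ of (2) for each $\gamma\in(0,1)$. By lemma 1, this function is non-decreasing and $F_a\{\tau(\gamma)\}=\gamma$. The function $F_a$ is continuous and satisfies $0<F_a(t)\le t/(a+t)<1$. It follows that $\tau(\gamma)\to0$ as $\gamma\to0$ and $\tau(\gamma)\to\infty$ as $\gamma\to1$.

If $\tau(\cdot)$ were continuous, it would take the values $t_1$ and $t_2$ at some $\gamma_1<\gamma_2$. This would give $F_a(t_1)<F_a(t_2)$, a contradiction. So $\tau(\cdot)$ has a jump, and so does the exponent. □
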